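\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_N}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]

\title{\bf Optimal PAC-Bayesian and prior-free bounds for learning\\ LTI-ss systems with input, without a stability margin}
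\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the generalization loss of linear time-invariant (LTI) state-space predictors learned from one trajectory of a stochastic LTI system with sub-Gaussian noise. The known PAC-Bayesian bounds for this problem grow without limit with the divergence between posterior and prior, and they deteriorate as poles approach the unit circle. We show that the divergence can be capped by, essentially, the number of parameters of the prediction error system. Pole locations then matter only through the $H_\infty$ and $H_2$ norms of that system. The bound holds at once for all stable predictors of all orders, and it decays as $1/\sqrt N$ with no $\ln N$ factor. For Gaussian noise, a lower bound matches it up to an absolute constant, jointly in the sample size, order, signal dimensions, divergence and confidence level. A two-sided version replaces the order by the nuclear norm of a Hankel operator.
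\end{abstract}

\section{Introduction}
A model identified from a finite record is useful only if its error on that record reflects its error on future data. PAC-Bayesian inequalities \cite{Alquier} quantify this without reference to the identification algorithm. Eringis, Leth, Tan, Wisniewski and Petreczky \cite{ELTWP} proved such an inequality for LTI state-space predictors with inputs under quadratic loss. The present paper strengthens their main theorem.

\textbf{Motivation.}
For Gaussian or sub-Gaussian noise, the error term of \cite[Theorem 4.1]{ELTWP} does not vanish as the number $N$ of data points grows. The rate $O(1/\sqrt N)$ is reached there for bounded noise only. Petreczky, Al Ahdab and Leth \cite{PAL} recently obtained $O((\ln N)^{3/2}/\sqrt N)$ for sub-Gaussian noise.

Two limitations would remain even with a better rate. First, both bounds grow with the Kullback--Leibler (KL) divergence between posterior and prior. For a prior with a density, this divergence tends to infinity as the posterior concentrates on one model. Second, both need a common stability margin for all predictors, and their constants blow up as the data generator approaches instability, however good the predictor is.

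\textbf{Contribution.}
We remove both limitations. Let $n$ be the order of the data generator, $\hat n(f)$ the order of a predictor $f$, and $g(f)$ the $H_\infty$ gain from the normalized noise to the prediction error. For scalar input and output, Theorem \ref{thm:main} implies that with probability at least $1-\delta$, \emph{every} stable predictor satisfies
\[
\cL(f)\le \hL(f)+C\,g(f)^2\sqrt{\frac{n+\hat n(f)+\ln(2/\delta)}{N}} .
\]
Here $\cL$ and $\hL$ are the generalization and empirical losses, and $C$ is an absolute constant. The theorem covers any signal dimensions. It also contains a PAC-Bayesian bound whose complexity term is the smaller of the KL divergence and a parameter count.

Theorem \ref{thm:nuclear} is a two-sided bound in which the orders are replaced by a sum of Hankel singular values. It shows that the system constants already used in \cite{ELTWP,PAL} suffice for a $1/\sqrt N$ bound with neither a divergence nor an order in it. Theorem \ref{thm:lower} gives a matching lower bound for Theorem \ref{thm:main}.

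\textbf{Related work.} Three lines of work are relevant.

\textbf{PAC-Bayesian bounds for state-space models.}
The closest results are \cite{ELTWP,PAL}. The second also treats Lipschitz losses and parameter estimation, which we do not. The bound of \cite{Renyi} uses the R\'enyi divergence and is polynomial in $1/\delta$. Stable recurrent networks with bounded signals are covered in \cite{RNN}. Each of these bounds has a divergence term with no cap.

\textbf{Uniform bounds in system identification.}
Uniform finite-sample bounds on the prediction error go back to \cite{WWM,CW,VK}, and \cite{PLLD} is a recent one for nonlinear state-space models. In particular, Campi and Weyer \cite{CW} control a whole model class through sample covariances, with constants that depend on the pole locations. In the frequency domain this idea leads to the empirical spectral process \cite{Dahlhaus}, and it is our starting point too. We know of no earlier bound of optimal order that is uniform up to the stability boundary.

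\textbf{Hankel operators and chaos processes.}
Lemma \ref{lem:tent} is an elementary form of one half of Peller's characterization of nuclear Hankel operators \cite[Chapter 6]{Peller}. Nuclear Hankel operators were used for identification in \cite{SBTR}. Bounds related to Lemma \ref{lem:width}, with further logarithmic factors, appear in \cite{CQXY,Ostrovskii}. Our reduction from sub-Gaussian to Gaussian noise follows the decoupling scheme of \cite{KMR} and uses the comparison theorem of \cite{vH}.

\textbf{Paper outline.}
Sections \ref{sec:problem} and \ref{sec:pac} fix the setting. Section \ref{sec:main} states the main theorem, Section \ref{sec:nuclear} the order-free bound and Section \ref{sec:lower} the lower bound. An example and concluding remarks follow. The proofs are in the Appendix.

\section{Problem formulation}\label{sec:problem}
\subsection*{Notation and terminology}
The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_{\rm F}$ and the nuclear norm $\|\cdot\|_*$. We put $\langle X,Y\rangle=\tr(X^*Y)$, $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$. For a summable matrix sequence $X=(X_k)$,
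\[
X(\omega)=\sum_kX_ke^{-\ii k\omega},\qquad \|X\|_\infty=\sup_\omega\|X(\omega)\|,\qquad \|X\|_2^2=\sum_k\|X_k\|_{\rm F}^2 .
\]
The symbol $\int$ is the average over $\omega\in[0,2\pi)$. The letters $C,c$ stand for positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A matrix is Schur if its spectral radius is less than one. We write $\bP$ and $\bE$ for probability and expectation over the data.

The output $\y(t)$ lies in $\R^{n_y}$, the input $\bu(t)$ lies in $\R^{n_u}$, and $m=n_y+n_u$.

\begin{Assumption}[Data generator]\label{as:gen}
The data are the stationary output of
\[
\x(t+1)=A_g\x(t)+K_g\e_g(t),\qquad \begin{bmatrix}\y(t)\\ \bu(t)\end{bmatrix}=C_g\x(t)+\e_g(t),\qquad t\in\mathbb Z,
\]
where $A_g\in\R^{n\times n}$ is Schur and $n\ge1$. The noise is $\e_g(t)=R\eps(t)$, where $R$ is invertible and the $\eps(t)$ are i.i.d.\ with $\bE e^{\langle a,\eps(t)\rangle}\le e^{\|a\|^2/2}$ for all $a\in\R^m$. We set $\chi=1$ if $\eps(t)\sim\mathcal N(0,I)$ (the \emph{Gaussian case}) and $\chi=n_y$ otherwise.
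\end{Assumption}

Gaussian noise with covariance $Q_e\succ0$ corresponds to $R=Q_e^{1/2}$. Any centered i.i.d.\ sub-Gaussian noise, bounded noise included, is covered by taking for $R$ a multiple of $I$. The components of $\eps(t)$ may be dependent, and $A_g-K_gC_g$ need not be Schur.

A predictor reads $\w(t)=S[\y^T(t)\ \bu^T(t)]^T$, where either $S=I$ or $S=[0\ I_{n_u}]$.

\begin{Assumption}[Hypothesis class]\label{as:class}
The class $\F$ consists of all systems $f=(\hat A,\hat B,\hat C,\hat D)$,
\[
\hat\x(t+1)=\hat A\hat\x(t)+\hat B\w(t),\quad \hat\x(s)=0,\qquad \hat\y_f(t\mid s)=\hat C\hat\x(t)+\hat D\w(t),
\]
of any finite order $\hat n(f)\ge0$, for which $\hat A$ is Schur and the first $n_y$ columns of $\hat DS$ vanish. The sequence of Markov parameters of $f$ is denoted by $F$.
\end{Assumption}

Every hypothesis class of \cite{ELTWP,PAL} is a subset of $\F$. As in those papers, the empirical and generalization losses are
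\[
\hL(f)=\frac1N\sum_{t=0}^{N-1}\|\y(t)-\hat\y_f(t\mid0)\|^2,\qquad
\cL(f)=\lim_{s\to-\infty}\bE\|\y(t)-\hat\y_f(t\mid s)\|^2 .
\]

\begin{Problem}
Bound $\cL(f)-\hL(f)$ with high probability when $f$, or a distribution over $f$, is chosen from $\{\y(t),\bu(t)\}_{t=0}^{N-1}$ by an arbitrary rule.
\end{Problem}

\section{PAC-Bayesian framework}\label{sec:pac}
A prior $\pi$ and a posterior $\rho$ are Borel probability measures on $\F$, and only $\rho$ may depend on the data. We write $E_\rho$ for the average over $f\sim\rho$. The divergence is $\KL(\rho\|\pi)=E_\rho\ln(d\rho/d\pi)$ if $\rho\ll\pi$, and $+\infty$ otherwise. A PAC-Bayesian bound asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:pac}
\forall\rho:\qquad E_\rho\cL\le E_\rho\hL+r_N(\rho).
\end{equation}
Such bounds are normally derived from the Donsker--Varadhan inequality \cite{Alquier}: for measurable $Y\ge0$,
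\begin{equation}\label{eq:DV}
E_\rho Y\le\KL(\rho\|\pi)+\ln E_\pi e^{Y}.
\end{equation}

Inequality \eqref{eq:DV} ignores how the losses of different predictors are related. If $\pi$ has a bounded density on $\R^{n_\theta}$ and $\rho$ is supported on a ball of radius $N^{-1/2}$, the divergence is already at least $\frac{n_\theta}{2}\ln N-O(1)$. For LTI predictors, however, all empirical losses are, up to boundary terms, weighted integrals of one periodogram. We use this to bound $r_N(\rho)$ even when the divergence is infinite.

\section{Main results}\label{sec:main}
\begin{Definition}[Constants]\label{def:const}
For $f\in\F$ put $D_e=[I_{n_y}\ 0]-\hat DS$ and
\[
A_e=\begin{bmatrix}A_g&0\\ \hat BSC_g&\hat A\end{bmatrix},\qquad
K_e=\begin{bmatrix}K_g\\ \hat BS\end{bmatrix},\qquad
C_e=\begin{bmatrix}D_eC_g&-\hat C\end{bmatrix}.
\]
Let $H_0=D_eR$, $H_k=C_eA_e^{k-1}K_eR$ for $k\ge1$, and $H_k=0$ for $k<0$. Let $\Gamma=[H_{i+j+1}]_{i,j\ge0}$ be the associated Hankel operator. Define
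\begin{gather*}
g(f)=\|H\|_\infty,\qquad h(f)=\|H\|_2,\qquad \beta(f)=\|\Gamma\|_{\rm F}^2,\qquad \nu(f)=\|\Gamma\|_*/g(f),\\
d(f)=(n_y+n+\hat n)\Big(m+\ln_+\frac{g^2}{h^2}\Big),\qquad
d_*(f)=(n_y+\nu)\Big(m+\ln_+\frac{g^2}{h^2}\Big).
\end{gather*}
We often omit the argument $f$. Since $H_0\ne0$, both $g$ and $h$ are positive.
\end{Definition}

\begin{Remark}[Interpretation of constants]
The matrices $(A_e,K_e,C_e,D_e)$ form the error system of \cite{ELTWP}, which maps $\e_g$ to $\y-\hat\y_f$. Thus $g$ and $h$ are the $H_\infty$ and $H_2$ norms of the map from $\eps$ to the prediction error. The covariance of $\eps(t)$ is at most $I$, and $\Gamma$ has norm at most $g$ and rank at most $n+\hat n$. Hence
\begin{equation}\label{eq:rel}
\cL\le h^2\le n_yg^2,\qquad \beta\le g^2\nu,\qquad \nu\le n+\hat n,\qquad d_*\le d,
\end{equation}
with $\cL=h^2$ in the Gaussian case. The number $\nu$ is an effective order of the error system. Apart from the logarithm, $d$ is comparable to the number of parameters of an $n_y\times m$ transfer function of order $n+\hat n$.
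\end{Remark}

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumptions \ref{as:gen} and \ref{as:class}, for every $N\ge1$, $\delta\in(0,1)$ and prior $\pi$, with probability at least $1-\delta$ both statements below hold.
\begin{itemize}
\item[(a)] For all $f\in\F$,
\[
\cL(f)\le\hL(f)+C\,g(f)h(f)\sqrt{\frac{d(f)+\chi\ln(2/\delta)}{N}} .
\]
\item[(b)] Inequality \eqref{eq:pac} holds for all posteriors $\rho$, absolutely continuous or not, with
\[
r_N(\rho)=\frac{E_\rho\beta}{N}+C\sqrt{\frac{E_\rho[g^2h^2]}{N}\Big(\min\big\{\chi\KL(\rho\|\pi),\,E_\rho d\big\}+\chi\ln\frac2\delta\Big)} .
\]
\end{itemize}
\end{Theorem}

The proof is in Appendix \ref{app:thms}. The KL branch of the minimum needs only a tail bound for one predictor and \eqref{eq:DV}. Most of the work goes into part (a), which gives the other branch.

The idea is to split the lags of the periodogram into dyadic scales. At scale $b$, the weight $H(\omega)^*H(\omega)$ has $L^1$ norm of order at most $\min\{h^2,g^2\nu/b\}$, wherever the poles are. The periodogram fluctuates by about $\sqrt{mb/N}$ at that scale. The products of these two quantities decay geometrically on both sides of $b=g^2\nu/h^2$, so no $\ln N$ appears.

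\begin{Remark}[Two simpler forms]
Since $h^2\ln_+(g^2/h^2)\le g^2$, part (a) and \eqref{eq:rel} give
\[
\cL(f)\le\hL(f)+Cg^2\sqrt{\frac{n_y\big(m(n_y+n+\hat n)+\chi\ln(2/\delta)\big)}{N}} .
\]
In the Gaussian case, substituting $h^2=\cL$ in (a) gives $\sqrt{\cL}\le\sqrt{\hL}+Cg\sqrt{(d+\ln(2/\delta))/N}$.
\end{Remark}

\begin{Remark}[Comparison]
Let $G_e=\|D_e\|+\sum_{k\ge0}\|C_eA_e^kK_e\|$, as in \cite{ELTWP}. In the Gaussian case, the error term of \cite[Theorem 4.1]{ELTWP} is at least
\[
6(m+1)n_y\|R\|^2\sup_fG_e(f)^2\,\big(\KL(\rho\|\pi)+\ln(1/\delta)\big)
\]
for every $N$. In Theorem \ref{thm:main}, the factor $gh\le\sqrt{n_y}\|R\|^2G_e^2$ is averaged over the posterior and divided by $\sqrt N$. Relative to the quadratic-loss bound of \cite{PAL}, the theorem caps the divergence, drops the common stability margin and removes the factor $(\ln N)^{3/2}$. The first two improvements also apply to bounded noise.
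\end{Remark}

\section{Order-free case}\label{sec:nuclear}
A predictor of very high order may have few significant Hankel singular values. In that case $d$ can be replaced by $d_*$, at the price of a constant that measures the initial transient:
\[
\tau(f)=(1+\|F\|_\infty)^2\sum_{k\ge1}k\,\|C_gA_g^{k-1}K_gR\|_{\rm F}^2 .
\]

\begin{Theorem}\label{thm:nuclear}
Under Assumptions \ref{as:gen} and \ref{as:class}, for every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\F$ satisfy
\[
|\cL(f)-\hL(f)|\le\bar r_N(f)\triangleq C\big(h\,\sigma_N+\sigma_N^2\big),\qquad
\sigma_N^2=\frac{g^2d_*+(\chi g^2+\tau)\ln(2/\delta)}{N},
\]
where $C$ is an absolute constant.
\end{Theorem}

The proof is in Appendix \ref{app:thms}. Averaging gives \eqref{eq:pac} with $r_N(\rho)=E_\rho\bar r_N$, which involves neither a prior nor an order.

To compare constants, recall that the bounded-noise result of \cite{ELTWP} uses $G_{e,1}=\|D_e\|+\sum_{k\ge1}k\|C_eA_e^{k-1}K_e\|$, and that \cite{PAL} uses an analogous quantity. Splitting $\Gamma$ into antidiagonals gives $\|\Gamma\|_*\le\sum_kk\|H_k\|_*\le n_y\|R\|G_{e,1}$. The term that takes the place of the divergence therefore obeys
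\[
gh\sqrt{d_*/N}\le2n_y\|R\|^2\sqrt{m\,G_e^3\,G_{e,1}/N}.
\]

The theorem also yields an oracle inequality for the prediction error method. On its event, any minimizer $\hat f$ of $\hL$ over any subset $\F_0\subset\F$ satisfies
\[
\cL(\hat f)\le\hL(\hat f)+\bar r_N(\hat f)\le\inf_{f\in\F_0}\big(\cL(f)+\bar r_N(f)\big)+\bar r_N(\hat f).
\]

\section{Lower bound}\label{sec:lower}
Let $n_u\ge n_y$ and $\w=\bu$. Let $[\y^T\ \bu^T]^T$ be standard Gaussian white noise, so that $n=1$, $R=I$ and $A_g,K_g,C_g$ are zero. For an integer $q\ge0$ put
\[
\F_q=\{f\in\F:\hat n(f)\le q,\ \|F\|_\infty\le1\}.
\]
For $\kappa\ge0$, let $r^*$ be the infimum of the numbers $r$ with the following property. For every prior $\pi$ on $\F_q$, with probability at least $1-\delta$, all $\rho$ with $\KL(\rho\|\pi)\le\kappa$ satisfy $E_\rho\cL\le E_\rho\hL+r$.

\begin{Theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for all $N\ge1$, $q\ge0$, $\kappa\ge0$, $n_u\ge n_y\ge1$ and $0<\delta\le1/16$, we have $c\,\psi\le r^*\le C\psi$, where
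\[
\psi=\min\Bigg\{n_y,\ \frac qN+\sqrt{\frac{n_y\big(\min\{\kappa,\,m(n_y+q)\}+\ln(1/\delta)\big)}{N}}\Bigg\}.
\]
\end{Theorem}

The proof is in Appendix \ref{app:lower}. The upper estimate is Theorem \ref{thm:main}(b), combined with the trivial bound $\cL\le2n_y$. So each term of $r_N(\rho)$ is needed, and the divergence stops mattering at the level that the theorem predicts.

\section{Example}
Let $\y(t)=a\y(t-1)+\bu(t-1)+\eps_1(t)$ and $\bu(t)=\eps_2(t)$, with $0<a<1$ and standard Gaussian noise. This is Assumption \ref{as:gen} with $A_g=a$, $K_g=[a\ 1]$, $C_g=[1\ 0]^T$ and $R=I$. Consider the predictors
\[
\hat\y(t)=\theta\,\y(t-1)+(P\bu)(t),\qquad|\theta-a|\le1-a,
\]
where $P$ is any causal stable filter of order at most $q\ge1$ with $\|P\|_\infty\le1$. The class contains the optimal predictor. With $Q(z)=(1-\theta z^{-1})/(1-az^{-1})$, the error system is $[\,Q\ \ z^{-1}Q-P\,]$. On the unit circle $|Q|\le2$, so $1\le h^2\le g^2\le13$. By Theorem \ref{thm:main}(a), with probability at least $1-\delta$,
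\[
\cL(f)\le\hL(f)+C\sqrt{(q+\ln(2/\delta))/N}
\]
on the whole class, with $C$ independent of $a$. The results of \cite{ELTWP,PAL} do not cover this class, since its poles accumulate at the unit circle. On subclasses that they do cover, their constants contain the $\ell_1$ norm of the generator, which exceeds $1/(1-a)$.

\section{Conclusion}
For LTI predictors under quadratic loss, the divergence in a PAC-Bayesian bound can be capped by a parameter count, or by a Hankel nuclear norm, and no stability margin is required. The error term of Theorem \ref{thm:main} has the optimal worst-case order for Gaussian noise.

We have not computed the absolute constants, so we claim no numerical improvement at a given small $N$. Nor do we claim that the factor $\chi=n_y$ for non-Gaussian noise is optimal. As in \cite{ELTWP,PAL}, the bounds involve norms of the error system, which depend on the unknown generator. Estimating these norms from data, and extending the argument to recurrent networks, are not addressed here.

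\appendix
\section{Proofs}
\subsection{Preliminaries}
Write $\eps=(\eps(0),\dots,\eps(N-1))\in\R^{Nm}$. Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\R^{Nm}$, with blocks $\gamma_s,\gamma'_s\in\R^m$. The suprema below run over bounded sets of vectors or matrices and can be restricted to countable subsets, so they are measurable.

We use the following known facts, for $p,t\ge1$. Facts (F1)--(F4), and Sudakov's inequality, can be found in \cite{Vershynin}.
\begin{itemize}
\item[(F1)] If $\phi$ is $a$-Lipschitz, then $\|\phi(\gamma)-\bE\phi(\gamma)\|_{L^p}\lesssim a\sqrt p$.
\item[(F2)] For a real square matrix $M$ of any size, $|\gamma^TM\gamma'|$ and $|\gamma^TM\gamma-\tr M|$ are $\lesssim\|M\|_{\rm F}\sqrt t+\|M\|t$ with probability at least $1-e^{-t}$.
\item[(F3)] If $\xi_s$ are independent and centered, with sub-exponential norms at most $K$, then $\max_{j\le N}|\sum_{s=0}^{j-1}\xi_s|\lesssim K(\sqrt{Nt}+t)$ with probability at least $1-e^{-t}$. This is Bernstein's inequality, with Doob's inequality used in place of Markov's.
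\item[(F4)] There is a set of at most $9^m$ unit vectors such that $\|M\|\le2\max|a^TMa'|$ for all $M\in\R^{m\times m}$, where $a,a'$ range over the set.
\item[(F5)] \cite[Theorem 1.1]{vH} If a centered random vector $\xi$ satisfies $\bP(|\langle a,\xi\rangle|>x)\le2e^{-x^2/2}$ for all unit $a$ and $x\ge0$, then $\bE\phi(\xi)\le\bE\phi(C\gamma)$ for every convex $\phi$. By independence, this applies to $\xi=\eps$.
\item[(F6)] (Matrix Adamyan--Arov--Krein theorem \cite{Glover,Peller}.) If $\Gamma$ is the Hankel operator of a stable system, there is a block Hankel operator $\Theta$ of rank at most $k$ such that $\|\Gamma-\Theta\|$ is the $(k+1)$st singular value of $\Gamma$. For real $\Gamma$, taking real parts gives a real $\Theta$ of rank at most $2k$ with $\|\Gamma-\Theta\|\le\|\Gamma\|_*/k$.
\end{itemize}
Moment bounds are turned into tail bounds by $\bP(|\xi|>e\|\xi\|_{L^t})\le e^{-t}$.

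Given $H$, let $T=[H_{i-j}]_{0\le i,j<N}$. Then $\|T\|\le\|H\|_\infty$ and $\|T\|_{\rm F}^2\le N\|H\|_2^2$. At time $0$ the error system is in the state $\tilde x=[\x^T(0)\ 0]^T$, which is independent of $\eps$. Thus
\begin{equation}\label{eq:rep}
N\hL(f)=\|T\eps+\varphi\|^2,\qquad\varphi=(C_eA_e^s\tilde x)_{0\le s<N}.
\end{equation}
With $\Sigma=\bE[\eps(0)\eps^T(0)]\preceq I$ we have $\cL(f)=\sum_k\tr(H_k\Sigma H_k^T)$, and so
\begin{equation}\label{eq:bias}
0\le N\cL(f)-\bE\|T\eps\|^2=\sum_{k\ge0}\min\{k,N\}\tr(H_k\Sigma H_k^T)\le\beta(f).
\end{equation}

\subsection{Dyadic decomposition and Gaussian estimates}
For integers $l$ and $b\ge1$, let $\Lambda_{l,b}(k)=(1-|k/b-l|)_+$. For an integer $B\ge1$, let $\mathcal I_B$ consist of the pairs $(l,B)$ with $|l|\le2$ and the pairs $(l,2^jB)$ with $3\le|l|\le5$, $j\ge0$. Let $\mathcal I_B^+$ be the subset with $l\ge3$.

Let $X$ be a summable matrix sequence and $\Delta$ a finitely supported sequence of matrices of the same size, both indexed by $\mathbb Z$. Put
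\[
X_{l,b}(\omega)=\sum_k\Lambda_{l,b}(k)X_ke^{-\ii k\omega},\qquad
\Delta^{l,b}(\omega)=\sum_{|k-lb|<b}\Delta_ke^{-\ii k\omega}.
\]
For $l=3,4,5$, let $(\alpha,\alpha')$ be $(1,1),(1,2),(2,2)$ respectively. Given a block matrix $Y$, let $Y[l,b]$ be its submatrix with block rows in $[\alpha b,(\alpha+1)b)$ and block columns in $[\alpha'b,(\alpha'+1)b)$.

\begin{lemma}\label{lem:tent}
\begin{itemize}
\item[(i)] $|\sum_k\langle X_k,\Delta_k\rangle|\le\sum_{(l,b)\in\mathcal I_B}\int\|X_{l,b}\|_*\|\Delta^{l,b}\|$.
\item[(ii)] $\int\|X_{l,b}\|_*\le\int\|X(\omega)\|_*$ and $\sup_\omega\|X_{l,b}(\omega)\|_*\le\sup_\omega\|X(\omega)\|_*$.
\item[(iii)] If $\Gamma_X=[X_{i+j+1}]_{i,j\ge0}$ and $l\in\{3,4,5\}$, then $b\int\|X_{l,b}\|_*\le\|\Gamma_X[l,b]\|_*$.
\item[(iv)] For every block matrix $Y$, $\sum_{(l,b)\in\mathcal I_B^+}\|Y[l,b]\|_*\le3\|Y\|_*$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $P_b=\sum_{|l|\le2}\Lambda_{l,b}$ equals $1$ for $|k|\le2b$, vanishes for $|k|\ge3b$ and is linear in between. Comparing values at multiples of $b$ gives $P_{2b}-P_b=\sum_{3\le|l|\le5}c_l\Lambda_{l,b}$, where $c_{\pm5}=1/2$ and $c_l=1$ for $|l|\le4$. Telescoping yields
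\begin{equation}\label{eq:unity}
\sum_{(l,b)\in\mathcal I_B}c_l\Lambda_{l,b}(k)=1\qquad(k\in\mathbb Z).
\end{equation}
By Parseval's identity, $\sum_k\Lambda_{l,b}(k)\langle X_k,\Delta_k\rangle=\int\langle X_{l,b},\Delta^{l,b}\rangle$. Now use the duality of the nuclear and operator norms.

(ii) The function $X_{l,b}$ is the convolution of $X(\cdot)$ with a modulated Fej\'er kernel, whose $L^1$ norm is $1$.

(iii) Since $\alpha+\alpha'+1=l$, exactly $b\Lambda_{l,b}(k)$ positions $(i,j)$ of $\Gamma_X[l,b]$ have $i+j+1=k$. Hence $bX_{l,b}(\omega)=\sum_{i,j}X_{i+j+1}e^{-\ii(i+j+1)\omega}$, the sum being over the positions of this submatrix. A term $\sigma aa'^T$ of its singular value decomposition contributes $\sigma e^{-\ii\omega}a(\omega)a'(\omega)^T$. By Cauchy--Schwarz and Parseval, $\int\|a(\omega)\|\|a'(\omega)\|\le1$. Summing over the singular values proves the claim.

(iv) For fixed $l$, the submatrices $Y[l,2^jB]$ occupy pairwise disjoint rows and pairwise disjoint columns. The direct sum of their polar factors is therefore a contraction. Its inner product with $Y$ is the sum of their nuclear norms, and is at most $\|Y\|_*$.
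\end{proof}

Let $v$ be a sequence of column vectors in $\R^m$, indexed by an integer interval. We say that $v$ has \emph{rank at most $k$} if every block matrix $[v_{i+j}]_{i\in I,j\in J}$ whose entries are defined has rank at most $k$. For sequences starting at $0$ it suffices to test sets $I,J$ of nonnegative integers, since they can be translated in opposite directions.

This rank is subadditive. It does not increase under restriction, translation or time reversal. A sequence $v_s=MA^sx$ has rank at most the size of $A$. Let $\mathcal V_k$ be the set of $v=(v_0,\dots,v_{N-1})$ of rank at most $k$ with $\|v\|\le1$, and put $Z_k(x)=\sup_{v\in\mathcal V_k}|\langle v,x\rangle|$.

\begin{lemma}\label{lem:width}
For $k\ge1$, $\bE Z_k(\gamma)^2\lesssim k\big(m+\ln_+(N/k)\big)$.
\end{lemma}
\begin{proof}
If $N<8$, use $Z_k(\gamma)\le\|\gamma\|$. Otherwise split the time axis into at most $16$ intervals of length at most $N/8$. It suffices to treat one of them, of length $L$. Read forwards or backwards, it is the beginning of an interval of length at least $N/2\ge4L$. After relabeling, we must bound $\sum_{s=1}^L\langle v_s,\gamma_s\rangle$, where $(v_1,\dots,v_{4L})$ has rank at most $k$ and norm at most $1$.

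Apply Lemma \ref{lem:tent}(i) with $B=1$, $X=(v_1,\dots,v_{4L})$ and $\Delta=(\gamma_1,\dots,\gamma_L)$, both extended by zero. The pairs with $|l|\le2$ contribute at most $\|\Delta_1\|+\|\Delta_2\|$, whose second moment is $\lesssim m$. Of the other pairs, only those in $\mathcal I_1^+$ with $b<L/2$ contribute. Sums over $(l,b)$ below run over these.

The matrix $Y=[(ij)^{-1/4}v_{i+j+1}]_{1\le i,j<2L}$ has rank at most $k$. Since $\sum_{i=1}^{s-1}(i(s-i))^{-1/2}\le4$ for all $s$, we have $\|Y\|_{\rm F}\le2$, and so $\|Y\|_*\le2\sqrt k$. The indices of $Y[l,b]$ are less than $3b$. Undoing the row and column weights therefore gives $\|\Gamma_X[l,b]\|_*\le\sqrt{3b}\,\|Y[l,b]\|_*$. By Lemma \ref{lem:tent}(iii),(iv) for the first bound, and by Parseval and \eqref{eq:unity} for the second,
\begin{equation}\label{eq:vb}
\sum_{l,b}\sqrt b\int\|X_{l,b}\|\lesssim\sqrt k,\qquad\sum_{l,b}\int\|X_{l,b}\|^2\le2 .
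\end{equation}

The real and imaginary parts of $\Delta^{l,b}(\omega)$ are centered Gaussian vectors in $\R^m$ with covariance at most $2bI$. So there is an absolute $C_1$ with $\bP(\|\Delta^{l,b}(\omega)\|>C_1\sqrt{bt})\le e^{-t}$ for all $t\ge m$. Integrating, $\bE(\|\Delta^{l,b}(\omega)\|-C_1\sqrt{bt})_+^2\lesssim be^{-t}$. By \eqref{eq:vb} and Cauchy--Schwarz,
\[
\sum_{l,b}\int\|X_{l,b}\|\|\Delta^{l,b}\|\lesssim\sqrt{kt}+\Big(\sum_{l,b}\int\big(\|\Delta^{l,b}\|-C_1\sqrt{bt}\big)_+^2\Big)^{1/2}.
\]
The right side does not depend on $v$, and its second moment is $\lesssim kt+Ne^{-t}$. Take $t=m+\ln_+(N/k)$.
\end{proof}

Let $0<\eta\le n_y$ and let $r\ge n_y$ be an integer. Denote by $\cH(\eta,r)$ the set of Markov sequences $H$ of real stable finite-order $n_y\times m$ systems with
\[
\|H\|_\infty\le1,\qquad\|H\|_2^2\le\eta,\qquad\|\Gamma\|_*\le r .
\]
Put $D(\eta,r)=r\big(m+\ln_+(1/\eta)\big)$.

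\begin{lemma}\label{lem:key}
With $D=D(\eta,r)$, we have $\bE\sup_{H\in\cH(\eta,r)}|\langle T\gamma',T\gamma\rangle|\lesssim\sqrt{N\eta D}+D$.
\end{lemma}
\begin{proof}
Extend $\gamma,\gamma'$ by zero outside $\{0,\dots,N-1\}$, and let $\check\gamma_j=\gamma_{N-1-j}$ for $j\ge0$. The convolution of $H$ with $\gamma$ equals $T\gamma$ at times $0,\dots,N-1$, and $\Gamma\check\gamma$ afterwards. Therefore
\begin{equation}\label{eq:widom}
\langle T\gamma',T\gamma\rangle=\sum_k\langle W_k,\Delta_k\rangle-\langle\Gamma\check\gamma',\Gamma\check\gamma\rangle,\qquad
W_k=\sum_jH_j^TH_{j+k},\quad\Delta_k=\sum_s\gamma'_{s+k}\gamma_s^T .
\end{equation}

\emph{Step 1: the weight.} Take $B=\lceil r/\eta\rceil$, so that $r\le\eta B\le2r$. Put $a_{l,b}=\int\|W_{l,b}\|_*$. Since $W(\omega)=H(\omega)^*H(\omega)$, we have $\|W(\omega)\|_*=\|H(\omega)\|_{\rm F}^2$. Lemma \ref{lem:tent}(ii) gives
\begin{equation}\label{eq:w1}
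a_{l,b}\le\eta,\qquad\sup_\omega\|W_{l,b}(\omega)\|_*\le n_y .
\end{equation}
Next, $[W_{i+j+1}]_{i,j\ge0}=T_\infty^T\Gamma$, where $T_\infty=[H_{i-j}]_{i,j\ge0}$ is a contraction. So this Hankel operator has nuclear norm at most $r$. Also $W_{-l,b}(\omega)=W_{l,b}(\omega)^*$. Lemma \ref{lem:tent}(iii),(iv) now gives
\begin{equation}\label{eq:w2}
\sum_{(l,b)\in\mathcal I_B,\ |l|\ge3}b\,a_{l,b}\le6r .
\end{equation}

\emph{Step 2: the periodogram.} Fix unit vectors $a,a'\in\R^m$. The real and imaginary parts of $a^T\Delta^{l,b}(\omega)a'$ are bilinear forms in two independent standard Gaussian vectors of $\R^N$. Their matrices have fewer than $2b$ nonzero diagonals, with entries of modulus at most $1$. They thus have operator norm at most $2b$ and Frobenius norm at most $\sqrt{2Nb}$. By (F2) and (F4), there is an absolute $C_1$ such that for all $t\ge m$,
\[
\bP\big(\|\Delta^{l,b}(\omega)\|>\theta_b(t)\big)\le e^{-t},\qquad\theta_b(t)=C_1(\sqrt{Nbt}+bt).
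\]
Integrating this tail bound yields
\begin{equation}\label{eq:excess}
\bE\big(\|\Delta^{l,b}(\omega)\|-\theta_b(t)\big)_+\lesssim(\sqrt{Nb}+b)e^{-t}\qquad(t\ge m).
\end{equation}

\emph{Step 3: summing over scales.} For $b=2^jB$ let $t_b=D/r+j$. Pairs with $|l|\ge3$ and $b\ge N$ have $\Delta^{l,b}=0$, and we discard them. By Lemma \ref{lem:tent}(i) and \eqref{eq:w1},
\begin{equation}\label{eq:split}
\Big|\sum_k\langle W_k,\Delta_k\rangle\Big|\le\sum_{l,b}a_{l,b}\,\theta_b(t_b)+n_y\sum_{l,b}\int\big(\|\Delta^{l,b}\|-\theta_b(t_b)\big)_+ .
\end{equation}

The first sum is deterministic. Its five terms with $|l|\le2$ are each at most $\eta\,\theta_B(D/r)\lesssim\sqrt{N\eta D}+D$. By \eqref{eq:w2}, its other terms add up to at most $6\max r\theta_b(t_b)/b$, the maximum being over $b=2^jB<N$. For these $b$ we have $t_b\le2^jD/r$ and $j\le\log_2(N/B)\le2\sqrt{N\eta/r}$. Hence
\[
\frac{r\,\theta_b(t_b)}{C_1b}=r\sqrt{\frac{Nt_b}{b}}+rt_b\le\sqrt{N\eta D}+D+2\sqrt{N\eta r}\le3\sqrt{N\eta D}+D .
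\]

The second sum in \eqref{eq:split} does not depend on $H$. Since $n_ye^{-m}\le1$, we have $n_ye^{-t_b}\le\eta e^{-j}$. By \eqref{eq:excess}, the expectation of the second term is
\[
\lesssim\eta\sum_{j\ge0}\big(\sqrt{N2^jB}+2^jB\big)e^{-j}\lesssim\sqrt{N\eta r}+r .
\]
This bounds the first term of \eqref{eq:widom} as required.

\emph{Step 4: the boundary term.} By Cauchy--Schwarz, it remains to bound $\bE\sup_H\|\Gamma\check\gamma\|^2$.

Let $\Theta$ be a real bounded block Hankel operator of rank at most $k$. Let $a$ be a unit vector and $v=\Theta^Ta$. The sequence $(v_{i+j})_{i\ge0}$ is $\Theta^T$ applied to $a$ shifted by $j$ blocks. So all columns of $[v_{i+j}]_{i,j\ge0}$ lie in the range of $\Theta^T$, and $v$ has rank at most $k$. Taking the supremum of $\langle v,\check\gamma\rangle$ over $a$ gives $\|\Theta\check\gamma\|\le\|\Theta\|Z_k(\check\gamma)$.

By (F6), for each $j\ge0$ there is a real block Hankel operator $\Gamma^{(j)}$ of rank at most $2^{j+1}r$ with $\|\Gamma-\Gamma^{(j)}\|\le2^{-j}$. Put $\Gamma^{(-1)}=0$. Then $\Gamma=\sum_{j\ge0}(\Gamma^{(j)}-\Gamma^{(j-1)})$, and the $j$th term has rank at most $2^{j+2}r$ and norm at most $3\cdot2^{-j}$. Hence
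\[
\sup_H\|\Gamma\check\gamma\|\le3\sum_{j\ge0}2^{-j}Z_{2^{j+2}r}(\check\gamma).
\]
By Lemma \ref{lem:width} and Minkowski's inequality, the second moment of the right side is $\lesssim r(m+\ln_+(N/r))$. Finally, $\ln_+x\le\sqrt x$ gives, for all $k,\eta>0$,
\begin{equation}\label{eq:log}
k\ln_+(N/k)\le k\ln_+(1/\eta)+k\ln_+(N\eta/k)\le k\ln_+(1/\eta)+\sqrt{N\eta k}.
\end{equation}
Thus $r(m+\ln_+(N/r))\le D+\sqrt{N\eta D}$.
\end{proof}

\subsection{Concentration and the initial state}
\begin{lemma}\label{lem:conc}
Let either $\cH=\cH(\eta,r)$ and $D=D(\eta,r)$, or let $\cH$ consist of one element of $\cH(\eta,r)$ and $D=0$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\sup_{H\in\cH}\big|\|T\eps\|^2-\bE\|T\eps\|^2\big|\lesssim\sqrt{N\eta(D+\chi t)}+D+\chi t .
\]
\end{lemma}
\begin{proof}
With suprema over $\cH$, define
\[
U(x,x')=\sup|\langle Tx,Tx'\rangle|,\qquad V(x)=\sup\|Tx\|,\qquad Q(x)=\sup\big|\|Tx\|^2-\|T\|_{\rm F}^2\big|,
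\]
and let $\mu=\bE U(\gamma,\gamma')$. In both cases $\mu\lesssim\sqrt{N\eta(D+1)}+D$. This is Lemma \ref{lem:key} in the first case, and follows from $\mu\le\|T^TT\|_{\rm F}\le\sqrt{N\eta}$ in the second.

\emph{Gaussian noise.} We have $\|T\gamma\|^2-\|T\gamma'\|^2=\langle T(\gamma+\gamma'),T(\gamma-\gamma')\rangle$, and the vectors $(\gamma\pm\gamma')/\sqrt2$ are independent and standard. Jensen's inequality gives
\begin{equation}\label{eq:QU}
\|Q(\gamma)\|_{L^p}\le2\|U(\gamma,\gamma')\|_{L^p}.
\end{equation}
With $p=1$ this shows $(\bE V(\gamma))^2\le N\eta+2\mu$.

The map $x\mapsto U(x,\gamma')$ is $V(\gamma')$-Lipschitz. The map $x'\mapsto\bE U(\gamma,x')$ is $\bE V(\gamma)$-Lipschitz, and $V$ is $1$-Lipschitz. Applying (F1) to these three maps,
\begin{equation}\label{eq:Up}
\|U(\gamma,\gamma')\|_{L^p}\lesssim\mu+\sqrt p\,\bE V(\gamma)+p\lesssim\sqrt{N\eta(D+p)}+D+p .
\end{equation}
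With \eqref{eq:QU} and $p=t$, this proves the Gaussian case.

\emph{General noise, off-diagonal part.} Let $M=T^TT$, with $m\times m$ blocks $M_{ss'}$, and let $\eps'$ be an independent copy of $\eps$. The sum $\sum_{s\ne s'}\eps^T(s)M_{ss'}\eps(s')$ is $4$ times the average, over all subsets $J$ of the time axis, of the same sum restricted to $s\in J$, $s'\notin J$.

Fix $J$. Replacing $\eps(s')$ by $\eps'(s')$ for $s'\notin J$ does not change the joint law of the restricted sums indexed by $H\in\cH$. After this replacement, the restricted sum is the conditional expectation of $\eps^TM\eps'$ given $(\eps(s))_{s\in J}$ and $(\eps'(s'))_{s'\notin J}$. Jensen's inequality, followed by (F5) in each argument of $U^p$, gives
\[
\Big\|\sup_\cH\Big|\sum_{s\ne s'}\eps^T(s)M_{ss'}\eps(s')\Big|\Big\|_{L^p}\le4\|U(\eps,\eps')\|_{L^p}\lesssim\|U(\gamma,\gamma')\|_{L^p}.
\]
So \eqref{eq:Up} controls this part.

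\emph{General noise, diagonal part.} Here $M_{ss}=\sum_{k=0}^{N-1-s}H_k^TH_k$. For a single $H$, the variable $\eps^T(s)M_{ss}\eps(s)$ has sub-exponential norm $\lesssim\tr M_{ss}\le\eta$. By (F3), the centered diagonal part is $\lesssim\eta(\sqrt{Nt}+t)$ in modulus with probability at least $1-e^{-t}$.

For the whole class, write the centered diagonal part as $\sum_{k=0}^{N-1}\langle H_k^TH_k,\Xi_{N-k}\rangle$, where $\Xi_j=\sum_{s=0}^{j-1}(\eps(s)\eps^T(s)-\Sigma)$. Its modulus is at most $\eta\max_j\|\Xi_j\|$. By (F3) and (F4), this is $\lesssim\eta(\sqrt{N(m+t)}+m+t)$ with probability at least $1-e^{-t}$.

Both bounds have the required form, because $\eta\le n_y=\chi$ and $n_ym\le D(\eta,r)$. Combine the diagonal and off-diagonal parts, each with $t+1$ in place of $t$.
\end{proof}

For $f\in\F$ and $x\ge0$, put $\Phi_f(x)=gh\sqrt{Nx}+g^2x$.

\begin{lemma}\label{lem:all}
For $t\ge1$, with probability at least $1-2e^{-t}$, all $f\in\F$ satisfy
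\[
\big|\|T\eps\|^2-N\cL(f)\big|\lesssim\Phi_f(d_*+\chi t),\qquad g^2Z_{2(n+\hat n)}(\eps)^2\lesssim\Phi_f(d+t).
\]
\end{lemma}
\begin{proof}
For integers $i,j\ge0$, apply Lemma \ref{lem:conc} with $r=2^in_y$, $\eta=2^{-j}n_y$, and $t+i+j+1$ in place of $t$. The failure probabilities sum to $e^{-t-1}(1-e^{-1})^{-2}<e^{-t}$. The extra cost is absorbed, because
\[
\chi(i+j+1)\le r+n_y\log_2(n_y/\eta)\lesssim D(\eta,r).
\]
Given $f$, choose $i,j$ with $n_y+\nu\le r<2(n_y+\nu)$ and $\eta/2<h^2/g^2\le\eta$. Then $H/g\in\cH(\eta,r)$ and $D(\eta,r)\le2d_*$. Multiplying by $g^2$ gives the first claim with $\bE\|T\eps\|^2$ in place of $N\cL(f)$. By \eqref{eq:bias} and \eqref{eq:rel}, these two differ by at most $\beta\le g^2d_*$.

The function $Z_k$ is a $1$-Lipschitz seminorm. By (F5), (F1) and Lemma \ref{lem:width},
\[
\|Z_k(\eps)\|_{L^p}^2\lesssim k(m+\ln_+(N/k))+p .
\]
Take $p=t+k$ and a union bound over $k\ge1$. With probability at least $1-e^{-t}$, we get $Z_k(\eps)^2\lesssim k(m+\ln_+(N/k))+t$ for all $k$. The second claim follows from \eqref{eq:log} with $k=2(n+\hat n)$ and $\eta=h^2/g^2$.
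\end{proof}

The next lemma is the reason why the size of the initial state does not enter Theorem \ref{thm:main}.

\begin{lemma}\label{lem:init}
For every $f\in\F$ there is $v\in\mathcal V_{2(n+\hat n)}$, depending only on $f$ and $\tilde x$, such that
\[
N\hL(f)\ge\|T\eps\|^2-g^2\langle v,\eps\rangle^2 .
\]
\end{lemma}
\begin{proof}
If $\varphi=0$, take $v=0$. Otherwise take $v=T^T\varphi/(g\|\varphi\|)$, so that $\|v\|\le1$. By \eqref{eq:rep},
\[
N\hL(f)=\|T\eps\|^2+2g\|\varphi\|\langle v,\eps\rangle+\|\varphi\|^2\ge\|T\eps\|^2-g^2\langle v,\eps\rangle^2 .
\]
Let $O=\sum_{j\ge0}(A_e^T)^jC_e^TC_eA_e^j$. Write $(T^T\varphi)_s=\sum_{k=0}^{N-1-s}H_k^TC_eA_e^{s+k}\tilde x$ as the full series minus its tail:
\[
(T^T\varphi)_s=\Big(\sum_{k\ge0}H_k^TC_eA_e^k\Big)A_e^s\tilde x-(K_eR)^T(A_e^T)^{N-1-s}\,OA_e^N\tilde x .
\]
Each of the two sequences on the right has rank at most $n+\hat n$, the second after time reversal.
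\end{proof}

\subsection{Proofs of the upper bounds}\label{app:thms}
Let $t=\ln(8/\delta)$. Then $1\le t\le3\ln(2/\delta)$ and $3e^{-t}\le\delta$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We always have $N(\cL-\hL)\le Nh^2$. Since a minimum of two numbers is at most their geometric mean,
\begin{equation}\label{eq:min}
\min\{Nh^2,\Phi_f(x)\}\le gh\sqrt{Nx}+\min\{Nh^2,g^2x\}\le2gh\sqrt{Nx}.
\end{equation}

(a) On the event of Lemma \ref{lem:all}, Lemma \ref{lem:init} and $d_*\le d$ give $N(\cL-\hL)\lesssim\Phi_f(d+\chi t)$ for all $f$. Now apply \eqref{eq:min}.

(b) Define $Y(f)=N(\cL-\hL-\beta/N)_+^2/(g^2h^2)$. Then $\cL\le\hL+\beta/N+gh\sqrt{Y/N}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
E_\rho\cL\le E_\rho\hL+\frac{E_\rho\beta}N+\sqrt{\frac{E_\rho[g^2h^2]\;E_\rho Y}{N}} .
\end{equation}
On the event used in (a), $E_\rho Y\lesssim E_\rho d+\chi t$ for all $\rho$.

For the other branch, fix $f$ and $t'\ge1$. By \eqref{eq:bias} and Lemma \ref{lem:init},
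\[
N(\cL-\hL)-\beta\le\bE\|T\eps\|^2-\|T\eps\|^2+g^2\langle v,\eps\rangle^2 .
\]
The vector $v$ is independent of $\eps$, so $\bP(\langle v,\eps\rangle^2>2t')\le2e^{-t'}$. Apply Lemma \ref{lem:conc} to the single sequence $H/g$, with $\eta=h^2/g^2$. The right side is then $\lesssim\Phi_f(\chi t')$ with probability at least $1-3e^{-t'}$. By \eqref{eq:min}, $\bP(Y(f)>C\chi t')\le3e^{-t'}$ for all $t'\ge1$.

Hence there is an absolute $C_2$ with $\bE e^{Y(f)/(C_2\chi)}\le2$ for every $f$. By Fubini's theorem and Markov's inequality, $E_\pi e^{Y/(C_2\chi)}\le2e^t$ with probability at least $1-e^{-t}$. On this event, \eqref{eq:DV} gives
\[
E_\rho Y\le C_2\chi\big(\KL(\rho\|\pi)+t+\ln2\big)\qquad\text{for all }\rho .
\]
The two events hold together with probability at least $1-3e^{-t}$. Insert the smaller of the two bounds on $E_\rho Y$ into \eqref{eq:CS}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nuclear}]
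Let $o_s=C_gA_g^s\x(0)$ for $0\le s<N$. The vector $\varphi$ is the response, from zero initial state, of the filter $[I\ 0]-F(\omega)S$ to the signal $o$. So $\|\varphi\|\le(1+\|F\|_\infty)\|o\|$.

Each coordinate of $o_s=\sum_{k\ge1}C_gA_g^{s+k-1}K_gR\,\eps(-k)$ is sub-Gaussian, with variance proxy equal to the sum of its squared coefficients. Minkowski's inequality gives
\[
\big\|\,\|o\|^2\big\|_{L^t}\lesssim t\sum_{k\ge1}k\|C_gA_g^{k-1}K_gR\|_{\rm F}^2 .
\]
The signal $o$ does not depend on $f$. Hence, with probability at least $1-e^{-t}$, we have $\|\varphi\|^2\lesssim\tau(f)t\lesssim N\sigma_N^2$ for all $f$.

On the event of Lemma \ref{lem:all}, $|\|T\eps\|^2-N\cL|\lesssim N(h\sigma_N+\sigma_N^2)$. Since $\cL\le h^2$, this also gives $\|T\eps\|\lesssim\sqrt N(h+\sigma_N)$. On both events, \eqref{eq:rep} yields
\[
N|\hL-\cL|\le\big|\|T\eps\|^2-N\cL\big|+2\|T\eps\|\|\varphi\|+\|\varphi\|^2\lesssim N(h\sigma_N+\sigma_N^2).\qedhere
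\]
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}
\begin{lemma}\label{lem:pack}
Let $n_u\ge n_y$ and let $p\ge1$ be an integer. There are at least $\exp(pn_yn_u/18)$ real $n_y\times n_u$ sequences $F=(F_0,\dots,F_{2p-2})$ with $\|F\|_\infty\le1$, any two of which satisfy $\|F-F'\|_2^2\ge cn_y$.
\end{lemma}
\begin{proof}
For a suitable absolute $C_3$, a uniformly random $n_y\times n_u$ sign matrix has norm at most $C_3\sqrt{n_u}$ with probability at least $0.99$ \cite[Theorem 4.4.5]{Vershynin}. Consider tuples $(X_0,\dots,X_{\lfloor p/2\rfloor})$ of sign matrices obeying this bound. A tuple has $K\ge pn_yn_u/2$ entries, and there are at least $0.99^K2^K$ tuples. By Hoeffding's inequality, a Hamming ball of radius $K/4$ has at most $2^Ke^{-K/8}$ points. Greedy selection gives at least $0.99^Ke^{K/8}\ge e^{K/9}$ tuples at mutual Hamming distance greater than $K/4$.

Extend each tuple to indices $0,\dots,p-1$ by $X_{p-l}=X_l$, and set
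\[
F(\omega)=\frac{e^{-\ii(p-1)\omega}}{C_3\sqrt{n_u}}\sum_{l=0}^{p-1}X_l\,\phi\Big(\omega-\frac{2\pi l}p\Big),\qquad
\phi(\omega)=\frac1p\sum_{|k|<p}\Big(1-\frac{|k|}p\Big)e^{-\ii k\omega}.
\]
The $p$ translates of the Fej\'er kernel $\phi$ are nonnegative and sum to $1$, so $\|F\|_\infty\le1$. The coefficients of $F$ are
\[
F_{p-1+k}=\frac{1-|k|/p}{C_3\sqrt{n_u}}\,\hat X_k\quad(|k|<p),\qquad\hat X_k=\frac1p\sum_lX_le^{2\pi\ii kl/p},
\]
and $\hat X_k$ is real and $p$-periodic in $k$. Since $(1-k/p)^2+(k/p)^2\ge1/2$, the discrete Parseval identity gives
\[
\|F-F'\|_2^2\ge\frac{\sum_l\|X_l-X_l'\|_{\rm F}^2}{2pC_3^2n_u}\ge\frac{K}{2pC_3^2n_u}\ge\frac{n_y}{4C_3^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Here $H(\omega)=[\,I\ \ {-F(\omega)}\,]$. On $\F_q$ we thus have $g^2\le2$ and $\cL=h^2=n_y+\|F\|_2^2\in[n_y,2n_y]$. Also $\beta\le2(q+1)$ and $d\lesssim m(n_y+q)$. Theorem \ref{thm:main}(b) and $\cL\le2n_y$ give $r^*\lesssim\psi$.

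For the lower estimate, put $\kappa_0=\min\{\kappa,\,m(n_y+q),\,Nn_y\}$. It suffices to prove the three bounds
\[
\text{(i) }r^*\gtrsim\min\Big\{n_y,\sqrt{\tfrac{n_y\ln(1/\delta)}N}\Big\},\qquad
\text{(ii) }r^*\ge\min\Big\{n_y,\frac qN\Big\},\qquad
\text{(iii) }r^*\gtrsim\sqrt{\tfrac{n_y\kappa_0}N}.
\]
In each case we give a prior for which, with probability greater than $\delta$, some admissible posterior has a gap of the stated size. In (i) and (ii), $\pi=\rho$ is a point mass. We use there that the median of a chi-square variable does not exceed its mean.

(i) Take the zero predictor. Then $N\hL$ is chi-square with $Nn_y$ degrees of freedom. Let $\theta=\frac12\min\{1,\sqrt{\ln(1/\delta)/(Nn_y)}\}$, and let $\mathcal A$ be the event $\hL\le(1-\theta)n_y$.

Let $\bP'$ be the law under which the outputs have variance $1-\theta$ instead of $1$. Then $\bP'(\mathcal A)\ge1/2$ and $\KL(\bP'\|\bP)=\frac12Nn_y(-\theta-\ln(1-\theta))\le\frac12Nn_y\theta^2$. By data processing, $\KL(\bP'\|\bP)\ge\bP'(\mathcal A)\ln(1/\bP(\mathcal A))-\ln2$. Hence
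\[
\bP(\mathcal A)\ge\tfrac14e^{-Nn_y\theta^2}\ge\tfrac14\delta^{1/4}>\delta .
\]
On $\mathcal A$ the gap is at least $\theta n_y$.

(ii) Choose integers $k_1,\dots,k_{n_y}\in[0,N]$ with sum $K=\min\{q,Nn_y\}$, and predict $\y_i(t)$ by $\bu_i(t-k_i)$. This predictor lies in $\F_q$ and has $\cL=2n_y$. Its initial state is zero, so $N\hL=\xi_1+2\xi_2$, where $\xi_1,\xi_2$ are independent chi-square variables with $K$ and $Nn_y-K$ degrees of freedom. With probability at least $1/4$, neither exceeds its mean, and then the gap is at least $K/N$.

(iii) By (i), we may assume that $\kappa_0$ exceeds a large absolute constant, which is fixed last. Let $p=1+\lfloor\min\{q/(2n_y),N/4\}\rfloor$. Since $n_u\ge m/2$, we have $pn_yn_u\gtrsim\kappa_0$. The filters of Lemma \ref{lem:pack} have lags at most $2p-2\le N/2$, and realizations of order $(2p-2)n_y\le q$.

Keep $M=\lfloor e^{c_0\kappa_0}\rfloor$ of these filters, where $c_0\le1$ is a small absolute constant. Their Toeplitz matrices $T_F=[F_{i-j}]_{0\le i,j<N}$ satisfy
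\[
\|T_F\|\le1,\qquad\|T_F\|_{\rm F}^2\le N\|F\|_2^2\le Nn_y,\qquad\|T_F-T_{F'}\|_{\rm F}^2\ge\tfrac N2\|F-F'\|_2^2\gtrsim Nn_y .
\]
Let $\y$ and $\bu$ now denote the stacked data. Apply (F2) and a union bound over filters and pairs of filters, noting that $\ln M\le c_0Nn_y$. If $c_0$ is small enough, then with probability at least $0.9$, for all $F\ne F'$,
\[
\|(T_F-T_{F'})\bu\|^2\ge cNn_y,\qquad\|T_F\bu\|^2\le N\|F\|_2^2+C_4\sqrt{Nn_y\ln M}.
\]

Condition on such a $\bu$. By Sudakov's inequality, $\max_F\langle\y,T_F\bu\rangle$ has mean at least $c\sqrt{Nn_y\ln M}$. By (F1), its variance is $\lesssim Nn_y$. Since $\ln M$ is large, this maximum exceeds $c_4\sqrt{Nn_y\ln M}$ with conditional probability at least $0.9$. Moreover, $\|\y\|^2\le Nn_y+5\sqrt{Nn_y}$ with probability at least $0.9$, by Chebyshev's inequality. Here $c_4$ and $C_4$ are absolute.

Let $a=\min\{1,c_4/C_4\}$. With probability at least $0.7$, the predictor $aF$ built from the maximizing $F$ satisfies
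\begin{align*}
N(\cL-\hL)&=(Nn_y-\|\y\|^2)+2a\langle\y,T_F\bu\rangle+a^2\big(N\|F\|_2^2-\|T_F\bu\|^2\big)\\
&\ge\big(ac_4\sqrt{\ln M}-5\big)\sqrt{Nn_y}\ \gtrsim\ \sqrt{Nn_y\kappa_0}.
\end{align*}
Let $\pi$ be uniform on the $M$ predictors $aF$, and let $\rho$ be the point mass at the maximizer. Then $\KL(\rho\|\pi)=\ln M\le\kappa$, which proves (iii).
\end{proof}

\end{document}
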